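# Recovering Dynamically Dependent Factors from High-Dimensional Time Series: Minimax Rates under Arbitrarily Many Diverging Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Gao and Tsay (2022), in which a $p$-dimensional time series is a nonsingular transformation of a few serially dependent factors and a white noise. We find the minimax rate for recovering the common component under an arbitrary noise spectrum. The upper bound allows polynomial mixing, slightly more than four moments, and feedback from past noise to the factors. The estimator adapts to the number of factors and to the noise eigenvalues. With finitely many diverging eigenvalues, their size has no effect on the optimal rate, unlike in the existing bounds. With no structure on the eigenvalues beyond a bounded average, strong factors remain recoverable, at the sharp rate $n^{-1/4}$ when the sample size satisfies $n=O(p^2)$. We also find the minimax rate for the space of diverging noise directions.

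## 1. Introduction

A large panel of time series often contains two kinds of co-movement. One persists and can be forecast. The other may be equally strong but is serially uncorrelated. To separate them, Gao and Tsay (2022), henceforth GT, considered the model
$$y_t=L_1f_t+L_2\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$
Here $L=[L_1,L_2]$ is a nonsingular $p\times p$ matrix, $f_t$ contains $r$ dynamically dependent factors, and $\varepsilon_t$ is white noise. In their theory the factors have strength $p^{1-\delta_1}$. A fixed number $K$ of noise eigenvalues have order $p^{1-\delta_2}$, and the others have order one.

GT estimate the loading space, the complement $B_2^*$ of the diverging noise directions, and finally the common component $\chi_t=L_1f_t$. For independent factors and noise, Theorems 3 and 4 of their arXiv version give
$$p^{-1/2}\|\hat\chi_t-\chi_t\|=\begin{cases}O_p\big(p^{-1/2}+p^{3(\delta_2-\delta_1)/2}n^{-1/2}\big),&\delta_1\le\delta_2,\\ O_p\big(p^{-1/2}+p^{\delta_1-\delta_2}n^{-1/2}\big),&\delta_1>\delta_2.\end{cases}\tag{1.2}$$
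For $B_2^*$ they obtain $p^{2\delta_2-3\delta_1/2}n^{-1/2}$ and $p^{\delta_1-\delta_2/2}n^{-1/2}$ in the two cases.

Related work follows three lines. The first estimates the loading space from autocovariances (Lam, Yao and Bathia, 2011; Lam and Yao, 2012). Recent refinements include the weighted eigenanalysis of Qiao et al. (2025), which attains $p^{\delta_1/2}n^{-1/2}$ for noise with bounded spectrum, and the heteroskedasticity correction of Zhao and Chen (2026). The second line extends the projected principal components of GT, for example to models with regressors (Gao and Tsay, 2024), and keeps a fixed number of diverging eigenvalues. The third treats factor extraction as an oblique projection (Mo and Qin, 2024). The work closest to ours is Wouters and Diks (2026), who derive the optimal population projection for a general noise covariance and show that a plug-in version converges at the parametric rate. We are not aware of an earlier lower bound for $\chi_t$ or $B_2^*$ in Model (1.1), or of a sharp rate in terms of the dimension and the noise spectrum.

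This paper makes three contributions. First, we find the minimax rate for $\chi_t$ under any noise spectrum (Theorems 1 and 2). Second, for the spectrum of GT, we replace (1.2) by the optimal rate
$$n^{-1/2}+\min\{p^{-1/2},\ p^{(1-\delta_1)/2}n^{-1/2}\},\tag{1.3}$$
which does not involve $\delta_2$. Third, we find the minimax rate for $B_2^*$ (Theorem 3). It improves on the rate of GT by a power of $p$ whenever $\delta_1\neq\delta_2$. These results concern new estimators. They require $\beta$-mixing where GT assume $\alpha$-mixing, but they do not need the exponential tails behind (1.2).

Section 2 describes the estimators, Section 3 states the results, Section 4 compares the rates, and Section 5 concludes. Proofs are in the Supplementary Material below. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ and $\lambda_j(\cdot)$ for the $j$th largest singular value and eigenvalue. The column space of $X$ is $\mathcal M(X)$, and $\operatorname{dist}(X,Y)$ is the operator norm of the difference between the orthogonal projections onto $\mathcal M(X)$ and $\mathcal M(Y)$.

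## 2. The Model and Methodology

### 2.1 Setting

Let $w_t=(f_t',\varepsilon_t')'$ be weakly stationary with mean zero and covariance $I_p$. Let $r\ge1$ be fixed and $v=p-r\ge1$. Whiteness of the noise means that
$$E\,\varepsilon_tw_{t-j}'=0,\qquad j\ge1.\tag{2.1}$$
The correlation of $f_t$ with past noise is unrestricted. We have $\chi_t=Py_t$ with $P=[L_1,0]L^{-1}$. Put
$$\Sigma=LL',\quad \Sigma(j)=Ey_ty_{t-j}',\quad \Sigma_f(j)=Ef_tf_{t-j}',\quad T=\operatorname{tr}\Sigma,\quad \lambda=\sigma_r^2(L_1).$$

Let $d_1\ge\dots\ge d_v$ be the singular values of $L_2$, and set $d_{v+1}=0$. Let $A_1$ be an orthonormal basis of $\mathcal M(L_1)$. Let $\Pi_k$ be the orthogonal projection onto the complement of the first $k$ left singular vectors of $L_2$, and define
$$\tau_k=1/\sigma_r(\Pi_kA_1).$$
Thus $1/\tau_k$ is the sine of the smallest angle between the loading space and the $k$ strongest noise directions, and $1=\tau_0\le\dots\le\tau_v<\infty$.

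### 2.2 Estimation Methodology

Suppose that $g_t$ is an $r$-dimensional linear function of past observations and that $H=Ef_tg_t'$ is invertible. By (2.1),
$$\Lambda:=Ey_tg_t'=L_1H,$$
and the population regression of $g_t$ on $y_t$ is exactly $H'f_t$. Writing this regression as $Gy_t$, we obtain
$$P=\Lambda(G\Lambda)^{-1}G.$$
The identity holds for every such instrument $g_t$, so a crude one suffices. The difficulty lies in the high-dimensional regression that defines $G$, and there the response is observed.

Several ingredients below are borrowed. Step 1 fits a covariance matrix to clipped quadratic forms, in the manner of Catoni (2016) and Abdalla and Zhivotovskiy (2022). Step 2 is a ridge form of the canonical analysis of Box and Tiao (1977). Step 3 is principal component regression, whose bias–variance trade-off is studied by Wahl (2018) and Bing et al. (2021). Section 2.4 modifies the projected principal components of GT.

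### 2.3 Estimation of the Common Component

Fix a lag $k_0\ge1$ and a large constant $b$. Let $m=\lfloor n/20\rfloor$, and divide the sample into halves. To estimate $\chi_t$ on one half, take nine consecutive stretches of length $m$ in the other half. Call the second, fourth, sixth and eighth $I_1,\dots,I_4$, and let $\mathrm{av}_i$ denote the average over $s\in I_i$. Carry out the following steps, and then exchange the halves.

**Step 1 (pilot covariance).** Put $z_s=(y_s',\dots,y_{s-k_0}')'$, $\psi_b(x)=\min(x^2,b^2)$ and $\rho=b^{10}m^{-1}\mathrm{av}_1\|y_s\|^2$. For a positive semidefinite matrix $W$ with first block row $(W_0,\dots,W_{k_0})$, define
$$\Delta(W)=\sup\Big\{\big|\mathrm{av}_1\psi_b(u'z_s)-u'Wu\big|:\ u'\{I\otimes(W_0+\rho I)\}u\le1\Big\}.$$
Choose $W$ with $\Delta(W)\le\inf\Delta+b^{-2}$. Since $\Delta$ is continuous, a measurable choice can be made from a countable dense set.

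**Step 2 (instrument).** Put $N=(W_0+\rho I)^{-1/2}$ and $\hat\Gamma=[NW_1N,\dots,NW_{k_0}N]$. Let $\hat r$ count the singular values of $\hat\Gamma$ above $1/b$, and let $U$ contain the corresponding right singular vectors. Set
$$g_s=U'(I\otimes N)(y_{s-1}',\dots,y_{s-k_0}')'.$$

**Step 3 (regression).** Let $V_q$ contain the leading $\min(q,p)$ eigenvectors of $W_0$. For each $q$ in $\mathcal Q=\{0,1,2,4,8,\dots\}\cap[0,m]$, regress $g_s$ on $V_q'y_s$ by least squares over $I_2$. Write the fitted function as $G_qy_s$, with $G_0=0$. Take $\hat G=G_{\hat q}$, where $\hat q$ minimizes
$$\mathrm{av}_3\|g_s-G_qy_s\|^2+q/m .$$

**Step 4 (projection).** Put $\hat\Lambda=\mathrm{av}_4\,y_sg_s'$. If $\hat r\ge1$ and $\sigma_{\hat r}(\hat G\hat\Lambda)\ge1/b$, set $\hat P=\hat\Lambda(\hat G\hat\Lambda)^{-1}\hat G$. Otherwise set $\hat P=0$. The estimator is $\hat\chi_t=\hat Py_t$.

### 2.4 Estimation of the Diverging Noise Directions

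Let $A_{21}$ contain the first $K$ left singular vectors of $L_2$, and let $B_2^*$ be its orthonormal complement. Only this subsection uses $K$, $\delta_1$ and $\delta_2$.

Put $\hat\Sigma=\mathrm{av}_4\,y_sy_s'$. Let $X$ be a basis of a $K$-dimensional subspace of $\{x\in\mathcal M(V_{\hat r+K}):\hat\Lambda'x=0\}$. Let $\hat A^{(0)}$ be an orthonormal basis of $\mathcal M(\hat\Sigma X)$, and put $\hat\Sigma_\chi=\hat P\hat\Sigma\hat P'$.

- If $n\le p^{2-\delta_1}$, take $\hat A_{21}=\hat A^{(0)}$.
- If $p^{2-\delta_1}<n\le p^2$, put $J=\lceil1/(1-\delta_2)\rceil$. Take $2J+1$ consecutive stretches of length $\lfloor n/(4J+4)\rfloor$ in the half not containing $I_1$. Let $\hat\Sigma^{(j)}$ be the average of $y_sy_s'$ over stretch $2j$. For $j=1,\dots,J$, let $\hat A^{(j)}$ be an orthonormal basis of $\mathcal M\{(\hat\Sigma^{(j)}-\hat\Sigma_\chi)\hat A^{(j-1)}\}$. Take $\hat A_{21}=\hat A^{(J)}$.
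- If $n>p^2$, let $\hat A_{21}$ contain the $K$ leading eigenvectors of $\hat\Sigma-\hat\Sigma_\chi$.

The estimator $\hat B_2^*$ is the orthonormal complement of $\hat A_{21}$.

## 3. Theoretical Properties

Limits are taken as $n\to\infty$ along an arbitrary sequence of models, with the constants in the assumptions held fixed. The bounds are therefore uniform over such models.

### 3.1 Properties under an Arbitrary Noise Spectrum

Let $\beta(k)$ be the supremum over $i$ of the total variation distance between the joint law of $(w_s)_{s\le i}$ and $(w_s)_{s\ge i+k}$ and the product of their laws.

**Assumption 1.** $\sum_{k\ge1}\beta(k)^{1-2/\gamma}\le C_0$ for some $\gamma>2$.

**Assumption 2.** $E|h'w_t|^{2\gamma}\le C_0$ for all $t$ and all unit vectors $h$.

**Assumption 3.** $\|L_1\|^2\le C_0\lambda$, and $\sigma_r([\Sigma_f(1),\dots,\Sigma_f(k_0)])\ge c_f>0$.

Assumption 1 is the mixing condition of GT with $\beta$ in place of $\alpha$. Assumption 2 is their moment condition, uniform in $p$. Assumption 3 gives the factors equal strength and quantifies the requirement that no combination of them be white. Define
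$$R_n=\min_{0\le k\le v}\Big\{\frac{k\lambda}{n}+\tau_k^2\Big(d_{k+1}^2+\frac Tn\Big)\Big\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. There is a constant $b_0$, depending only on $r,k_0,\gamma,C_0$ and $c_f$, such that the following statements hold for every fixed $b\ge b_0$.*

*(i) For every $t\le n$,*
$$\|\hat\chi_t-\chi_t\|^2=O_p(R_n).$$
*The average over $t$ has the same bound, and the maximum over $t$ is $O_p(n^{1/\gamma}R_n)$. If the variables $h'w_t$, $\|h\|=1$, are uniformly sub-exponential, the maximum is $O_p(R_n\log^2n)$.*

*(ii) If $R_n=o(\lambda)$, then $R_n$ may be replaced in (i) by $\min\{R_n,(p\lambda+T)/n\}$. Moreover,*
$$\Pr(\hat r=r)\to1,\qquad \operatorname{dist}(\hat\Lambda,A_1)=O_p\big[\{T/(n\lambda)\}^{1/2}\big].$$

*(iii) If the $\varepsilon_t$ are i.i.d. with uniformly sub-Gaussian unit projections, Step 1 may use the sample covariance $W=\mathrm{av}_1z_sz_s'$. Then $b_0$ also depends on the sub-Gaussian constant.*

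For the lower bound, fix $\lambda>0$ and $d_1\ge\dots\ge d_v>0$. Let $\mathcal G(\lambda,d)$ be the class of models with the following properties:

- The factors are independent Gaussian AR(1) processes with coefficient $1/2$, independent of an i.i.d. Gaussian noise.
- The singular values of $L_1$ lie in $[\lambda^{1/2},2\lambda^{1/2}]$, and $\sigma_j(L_2)\in[d_j/2,2d_j]$ for all $j$.
- $\tau_v\le2$.

These models satisfy Assumptions 1–3. Put
$$R_n^*=\min\Big[\lambda,\ \frac1n\sum_{j=1}^vd_j^2+\min_{0\le k\le v}\Big(\frac{k\lambda}n+d_{k+1}^2\Big)\Big].$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $n\ge10$, every $t\le n$ and every estimator $\tilde\chi_t$ based on $y_1,\dots,y_n$,*
$$\sup_{\mathcal G(\lambda,d)}\Pr\big(\|\tilde\chi_t-\chi_t\|^2\ge cR_n^*\big)\ge c .$$

**Remark 1.** Suppose $\lambda=O(\sum_jd_j^2)$, as in GT. Then $\min(\lambda,R_n)\asymp R_n^*$ on $\mathcal G(\lambda,d)$. The zero estimator has squared error $O_p(\lambda)$. Hence $R_n^*$ is the minimax rate, with no logarithmic gap, and $\hat\chi_t$ attains it whenever it is smaller than this trivial rate. Removing $k$ noise directions costs $k\lambda/n$, and leaving the others in costs $d_{k+1}^2$.

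**Remark 2.** No eigenvalue gap is needed. Suppose only that $T=O(p)$, $\tau_v=O(1)$, $\lambda\asymp p^{1-\delta_1}$ and $p^{\delta_1}\le n$. Put $k_*=\lfloor(p^{\delta_1}n)^{1/2}\rfloor$. Using $d_{k+1}^2\le T/(k+1)$ at $k=\min(k_*,v)$ gives
$$p^{-1/2}\|\hat\chi_t-\chi_t\|=O_p\{(p^{\delta_1}n)^{-1/4}\}.$$
When $k_*\le v$, Theorem 2 shows that this is sharp: take $d_j^2=p/k_*$ for $j\le k_*$ and $d_j=1$ otherwise. For strong factors the rate is $n^{-1/4}$.

### 3.2 Properties under Finitely Many Diverging Eigenvalues

The next assumption collects Assumptions 4, 5 and 6(ii) of GT.

**Assumption 4.** The dimension $p$ tends to infinity. For fixed $K\ge1$ and $\delta_1,\delta_2\in[0,1)$,
$$\lambda\asymp p^{1-\delta_1},\qquad d_1^2\asymp d_K^2\asymp\mu:=p^{1-\delta_2},\qquad d_{K+1}\asymp d_v\asymp1,\qquad \tau_K=O(1).$$

**Corollary 1.** *Under Assumptions 1–4, with $b\ge b_0$,*
$$p^{-1/2}\|\hat\chi_t-\chi_t\|=O_p\big(n^{-1/2}+\min\{p^{-1/2},\,p^{(1-\delta_1)/2}n^{-1/2}\}\big).$$
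*This rate is minimax when $p^{\delta_1}=O(n)$.*

Thus the rate is $n^{-1/2}$ whenever $p\ge n$, for all $\delta_1$ and $\delta_2$. The term $p^{-1/2}$ in (1.2) is unavoidable when $n=O(p^{2-\delta_1})$, and it can be removed for larger samples. Next, define
$$\omega_n=p^{\delta_2/2}n^{-1/2}+p^{\delta_2-1}\min\{1,\ p^{1-\delta_1/2}n^{-1/2}\}.$$

**Theorem 3.** *Suppose $p\to\infty$ and $p^{\max(\delta_1,\delta_2)}=o(n)$.*

*(i) Under Assumptions 1–4, with $b\ge b_0$, we have $\operatorname{dist}(\hat B_2^*,B_2^*)=O_p(\omega_n)$.*

*(ii) Take $\lambda=p^{1-\delta_1}$, $d_1^2=\dots=d_K^2=\mu$ and $d_{K+1}=\dots=d_v=1$. There is $c>0$ such that, for all large $n$ and every estimator $\tilde B$,*
$$\sup_{\mathcal G(\lambda,d)}\Pr\{\operatorname{dist}(\tilde B,B_2^*)\ge c\,\omega_n\}\ge c .$$

**Remark 3.** The first term of $\omega_n$ is the familiar rate for a spiked principal subspace (Cai, Ma and Wu, 2013). The second arises because the factors mask the part of the weak noise that falls in the loading space. Since $\omega_n\le(p^{\delta_2/2}+p^{\delta_2-\delta_1/2})n^{-1/2}$, the rate matches that of GT when $\delta_1=\delta_2$ and is polynomially faster otherwise.

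**Remark 4.** GT also describe $B_2^*$ as an eigenspace of their projected covariance matrix. The two descriptions need not agree exactly, and we use the one determined by $L_2$. We read their rates as bounds on $\operatorname{dist}$, which is what recovery of $\chi_t$ requires. Their normalized discrepancy $D$ never exceeds $\operatorname{dist}$, so our upper bounds also hold for $D$.

## 4. Numerical Comparison of the Rates

The table gives the exponent $x$ in the bound $n^{-x}$ for independent factors and noise. Its entries are computed from the theorems, not simulated. The pairs $(0.4,0.5)$ and $(0.5,0.4)$ come from the simulation design of GT.

| $p$ | $(\delta_1,\delta_2)$ | $\chi_t/\sqrt p$, GT | $\chi_t/\sqrt p$, minimax | $B_2^*$, GT | $B_2^*$, minimax |
|---|---|---|---|---|---|
| $n$ | $(0,0.5)$ | no consistency | 0.50 | no consistency | 0.25 |
| $n$ | $(0.4,0.5)$ | 0.35 | 0.50 | 0.10 | 0.25 |
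| $n$ | $(0.5,0.4)$ | 0.40 | 0.50 | 0.20 | 0.30 |
| $n^{1/2}$ | $(0.4,0.5)$ | 0.25 | 0.35 | 0.30 | 0.35 |

## 5. Discussion and Concluding Remarks

Once a lagged instrument is available, extracting dynamic factors becomes a regression problem. Its difficulty depends on how many strong noise directions must be removed, and the sizes of those directions enter only through the total variance.

Some limitations remain. The proofs use $\beta$-mixing for coupling and do not cover every $\alpha$-mixing process. Factors of unequal strength, and factors identified only through their correlation with past noise, are outside Assumption 3. Under Theorem 1(iii), the procedure needs only eigenanalyses and least squares, but we do not know a polynomial-time version of Step 1 under Assumptions 1–3 alone. Finally, the constants and the sample splitting were chosen for the proofs and have not been tuned for practice.

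## Supplementary Material: Proofs

Constants $C$ do not depend on $b$, although $O_p$ terms may. "With high probability" means with probability tending to one.

The data used on $I_1,\dots,I_4$ and the other half of the sample are separated by at least $m-k_0$ time points. Their joint law is therefore within $4\beta(m-k_0)=o(1)$ in total variation of the product law, and we treat them as independent. The same applies to the stretches in Section 2.4. Expectations involving $g_s$, $V_q$ or $G_q$ are conditional on the blocks used to construct them.

We will use the following fact. If $A$ has orthonormal columns and $Y$ is invertible with $\sigma_{\min}(Y)\ge2\|E\|$, then
$$\operatorname{dist}(AY+E,A)\le2\|E\|/\sigma_{\min}(Y).\tag{A.1}$$
Indeed, the left side is at most $\|E\|/\sigma_{\min}(AY+E)$.

### A.1 Preliminary Lemmas

For a scalar process $X_s=\sum_{j=0}^{k_0}h_j'w_{s-j}$, write $[X]^2=\sum_j\|h_j\|^2$. In particular, $[u'z]^2=u'(I\otimes\Sigma)u$. Below, $\mathrm{av}$ is an average over $m$ consecutive times.

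**Lemma 1.** *For two such processes, $\|X_s\|_{L^{2\gamma}}\le C[X]$ and $\operatorname{Var}(\mathrm{av}\,X_sY_s)\le C[X]^2[Y]^2/m$.*

*Proof.* The first bound follows from Assumption 2 and Minkowski's inequality. Davydov's inequality (see Rio, 2017) bounds the covariance of the products at distance $h>k_0$ by $8\beta(h-k_0)^{1-2/\gamma}\sup_s\|X_sY_s\|_{L^\gamma}^2$. Sum over $h$, using Cauchy–Schwarz for $h\le k_0$. ∎

**Lemma 2.** *Let $\xi_s$ be a nonrandom linear function of $z_s$. Suppose that $[u'\xi]\le1$ for all unit $u$ and $E\|\xi_s\|^2\le2(k_0+1)mb^{-10}$. Let $b'$ be $b$ or $b/(2k_0+2)$. With high probability, uniformly over such functions,*
$$\sup_{\|u\|\le1}\big|\mathrm{av}\,\psi_{b'}(u'\xi_s)-E(u'\xi_s)^2\big|\le Cb^{-2}.$$

*Proof.* Since $0\le x^2-\psi_{b'}(x)\le x^4/b'^2$, the clipping bias is at most $Cb^{-2}$. It remains to bound
$$Z=\sup_{\|u\|\le1}\big|\mathrm{av}\{\psi_{b'}(u'\xi_s)-E\psi_{b'}(u'\xi_s)\}\big|.$$
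Assumption 1 and the monotonicity of $\beta$ give $\beta(k)\le C_0/k$. Split the times into residue classes modulo $h=\lceil b^4\rceil+k_0$. By Berbee's coupling lemma (Rio, 2017), the vectors in each class can be replaced by independent vectors with the same marginal laws, each replacement failing with probability at most $\beta(h-k_0)$. This changes $EZ$ by at most $Cb^2b^{-4}$.

The function $\psi_{b'}$ is $2b$-Lipschitz and vanishes at zero. For a class of size $m_i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum of the centered sum by $8b(m_iE\|\xi_s\|^2)^{1/2}$. As $\sum_im_i^{1/2}\le(hm)^{1/2}$,
$$EZ\le Cb^{-2}+8b\,(hE\|\xi_s\|^2/m)^{1/2}\le Cb^{-2}.$$

For concentration, cut the times into stretches of length $\lceil m^{2/3}\rceil$ and delete the first $\lceil m^{1/2}\rceil$ terms of each. For fixed $b$, this changes $Z$ by $O(m^{-1/6})$. The remaining $O(m^{1/3})$ stretches are independent up to total variation $O(m^{-1/6})$, and each affects the supremum by $O(m^{-1/3})$. Under independence, the Efron–Stein inequality gives variance $O(m^{-1/3})$. Since $Z$ is bounded, $Z-EZ=o_p(1)$. ∎

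Put $\rho_0=b^{10}T/(2m)$ and $\Sigma_\rho=\Sigma+\rho I$.

**Lemma 3.** *For large $b$ there is $\eta=Cb^{-2}\le1/2$ such that, with high probability, $\rho_0\le\rho\le4\rho_0$ and*
$$\|\Sigma_\rho^{-1/2}\{W_j-\Sigma(j)\}\Sigma_\rho^{-1/2}\|\le\eta,\qquad0\le j\le k_0.$$
*In particular,*
$$\tfrac12\Sigma_\rho\preceq W_0+\rho I\preceq2\Sigma_\rho.\tag{A.2}$$
*The same holds for the sample covariance under the condition of Theorem 1(iii).*

*Proof.* Applying Lemma 1 to each coordinate gives $\mathrm{av}_1\|y_s\|^2/T\to1$ in probability. This proves the bounds on $\rho$.

Put $\Omega=Ez_sz_s'$ and apply Lemma 2 to $\xi_s=(I\otimes\Sigma_{\rho_0}^{-1/2})z_s$. Since $\rho\ge\rho_0$, we get $\Delta(\Omega)\le Cb^{-2}$. Hence both $\Delta(\Omega)$ and $\Delta(W)$ are at most $\eta/4$ for a suitable $\eta=Cb^{-2}$. Scaling $u$ to lie in both ellipsoids gives
$$|u'(W-\Omega)u|\le\tfrac\eta2\max\big[u'\{I\otimes(W_0+\rho I)\}u,\ u'(I\otimes\Sigma_\rho)u\big].$$
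For $u$ supported on the first block, the left side is the difference between the two forms on the right. Thus $W_0+\rho I\preceq2\Sigma_\rho$. The maximum is therefore at most $2u'(I\otimes\Sigma_\rho)u$ for every $u$, which proves the claim.

For the sample covariance, it suffices by Lemma 2 to bound $\mathrm{av}_1\{(u'\xi_s)^2-b^2\}_+$ uniformly over unit $u$. Write $u'\xi_s$ as a sum of $a=2k_0+2$ terms $X_{is}$. Each has the form $h'f_{s-j}$ or $h'\Sigma_{\rho_0}^{-1/2}L_2\varepsilon_{s-j}$ with $\|h\|\le1$. By convexity,
$$\{(u'\xi_s)^2-b^2\}_+\le a\sum_i\{X_{is}^2-\psi_{b/a}(X_{is})\}.$$
By Lemma 2, the average of $\psi_{b/a}(X_{is})$ is uniformly within $Cb^{-2}$ of $EX_{is}^2$. The same is true of the average of $X_{is}^2$. For the factor terms this follows from Lemma 1, since $r$ is fixed.

For the noise terms we use Theorem 9 of Koltchinskii and Lounici (2017). For i.i.d. sub-Gaussian vectors with covariance $S\preceq I$ and $x\ge1$, it bounds the operator norm error of the sample covariance by $C(\theta^{1/2}+\theta)$ with probability at least $1-e^{-x}$, where $\theta=(\operatorname{tr}S+x)/m$. Here $\operatorname{tr}S\le2mb^{-10}$, and we take $x=m^{1/2}$. ∎

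We henceforth condition on $I_1$ and work on the event of Lemma 3. Then $\|N\Sigma^{1/2}\|^2\le2$. Each coordinate of $g_s$ thus satisfies $[g_i]^2\le2$, and $H=Ef_sg_s'$ has $\|H\|\le C$ whenever $\hat r\le r$.

Let $k$ attain the minimum in $R_n$, and define $F=(L_1'\Pi_kL_1)^{-1}L_1'\Pi_k$. Then
$$FL_1=I,\qquad\|F\|^2\le\tau_k^2/\lambda,\qquad\|FL_2\|\le\|F\|d_{k+1},$$
and
$$\vartheta^2:=\|F\|^2(d_{k+1}^2+\rho)\le Cb^{10}R_n/\lambda.\tag{A.3}$$

**Lemma 4.** *For large $b$, we have $\hat r\le r$. There is $c_0>0$, depending on $b$, such that $R_n\le c_0\lambda$ implies $\hat r=r$ and $\sigma_r(H)\ge c_f/23$.*

*Proof.* Put $\Gamma=[N\Sigma(1)N,\dots,N\Sigma(k_0)N]$, which has rank at most $r$ by (2.1). For large $b$,
$$\|\hat\Gamma-\Gamma\|\le2\eta\sqrt{k_0}<1/b<c_f/32.$$
Hence $\hat r\le r$.

Choose $c_0$ so that $\vartheta\le\min\{1,c_f/(2\sqrt{k_0})\}$. By (A.2), $\|FN^{-1}\|^2\le2(1+\vartheta^2)\le4$. By (2.1),
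$$F\Sigma(j)F'=\Sigma_f(j)+E(f_s\varepsilon_{s-j}')(FL_2)',$$
and the last term has norm at most $\vartheta$. The matrices $F\Sigma(j)F'$ are the blocks of $FN^{-1}\Gamma(I\otimes N^{-1}F')$. Therefore $4\sigma_r(\Gamma)\ge c_f-\vartheta\sqrt{k_0}\ge c_f/2$.

It follows that $\hat r=r$ and $\sigma_r(\Gamma U)\ge\sigma_r(\Gamma)-2\|\hat\Gamma-\Gamma\|\ge c_f/16$. Finally, $\Gamma U=NL_1H$ and $\|NL_1\|\le\sqrt2$. ∎

Define the regression loss
$$\ell(G)=E\|Gy_s-H'f_s\|^2=\|GL-[H',0]\|_F^2.$$

**Lemma 5.** *We have $\ell(\hat G)=O_p\{\min(1,p/n)\}$. After decreasing $c_0$ if necessary, $R_n\le c_0\lambda$ also implies $\ell(\hat G)=O_p(R_n/\lambda)$.*

*Proof. Selection.* Condition also on $I_2$, and write $\ell_q=\ell(G_q)$. Put $X_s=G_qy_s-H'f_s$ and $o_s=g_s-H'f_s$. By (2.1), $o_s$ is uncorrelated with $w_s$. Up to a term not involving $q$, the criterion in Step 3 equals $\hat\ell_q+q/m$, where
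$$\hat\ell_q=\mathrm{av}_3(\|X_s\|^2-2X_s'o_s).$$
This has mean $\ell_q$ and, by Lemma 1, variance at most $C(\ell_q^2+\ell_q)/m$. For $x\ge1$, Chebyshev's inequality gives
$$\Pr\{|\hat\ell_q-\ell_q|>\ell_q/2+(q+x)/m\}\le C/m+C/(q+x).$$
The sum over the dyadic set $\mathcal Q$ is at most $C(\log m)/m+Cx^{-1/2}$. Outside these events, the definition of $\hat q$ gives
$$\ell(\hat G)\le3\ell_q+4(q+x)/m\qquad\text{for all }q\in\mathcal Q.\tag{A.4}$$
Taking $q=0$ shows that $\ell(\hat G)=O_p(1)$.

*Estimation error.* Fix $1\le q\le mb^{-10}$. Put $\xi_s=(V_q'\Sigma V_q)^{-1/2}V_q'y_s$ and $B=Eg_s\xi_s'$. Since $x^2\ge\psi_b(x)$, Lemma 2 gives $\mathrm{av}_2\,\xi_s\xi_s'\succeq I/2$ with high probability. Lemma 1 gives
$$E\|\mathrm{av}_2(g_s-B\xi_s)\xi_s'\|_F^2\le Cq/m.$$
The least squares coefficient is therefore within $O_p\{(q/m)^{1/2}\}$ of $B$. Since $B\xi_s$ is the projection of $H'f_s$ on $\xi_s$,
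$$\ell_q=\min_G\ell(GV_qV_q')+O_p(q/m).\tag{A.5}$$
The minimum is zero if $q\ge p$. When $p\le mb^{-10}/2$, the smallest $q\in\mathcal Q$ with $q\ge p$ thus gives $\ell(\hat G)=O_p(p/n)$. Otherwise this bound follows from $\ell(\hat G)=O_p(1)$.

*Approximation error.* Let $R_n\le c_0\lambda$, so that $k\le c_0n$. Take the smallest $q\in\mathcal Q$ with $q\ge k+r$. For small $c_0$ and large $n$, we have $q\le mb^{-10}$. Also $q/m\le CR_n/\lambda$, because $T\ge\lambda$.

If $q<p$, Weyl's inequality gives $\lambda_{q+1}(\Sigma)\le d_{k+1}^2$. For a unit vector $x$ orthogonal to $V_q$, two applications of (A.2) give
$$x'\Sigma x\le2\{\lambda_{q+1}(W_0)+\rho\}\le4(d_{k+1}^2+\rho).$$
Consequently $\|F(I-V_qV_q')L\|\le2\vartheta$. Together with $FL=[I,FL_2]$, this yields $\ell(H'FV_qV_q')\le C\vartheta^2$. Combine (A.3), (A.4) and (A.5). ∎

### A.2 Proof of Theorem 1 and Corollary 1

Put $\mathcal E=(\hat P-P)L$, so that $\hat\chi_t-\chi_t=\mathcal Ew_t$. Lemmas 1 and 5 give
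$$\|\hat GL\|_F=O_p(1),\quad\|\hat\Lambda-\Lambda\|_F^2=O_p(T/n),\quad\|\hat G(\hat\Lambda-\Lambda)\|_F^2=O_p(1/n).\tag{A.6}$$
By passing to subsequences, we may treat two cases separately. If $R_n>c_0\lambda$, then
$$\|\mathcal E\|_F\le b\|\hat\Lambda\|\,\|\hat GL\|_F+\|L_1\|_F=O_p\{(\lambda+T/n)^{1/2}\}=O_p(R_n^{1/2}).$$

Now let $R_n\le c_0\lambda$, so that Lemma 4 applies. Since $\hat G\Lambda-H'H=(\hat GL_1-H')H$,
$$\nu:=\|\hat G\hat\Lambda-H'H\|=O_p\{\ell(\hat G)^{1/2}+n^{-1/2}\}.$$
If $\sigma_r(\hat G\hat\Lambda)\ge1/b$, the identity $[L_1,0]=\Lambda(H'H)^{-1}[H',0]$ gives
$$\begin{aligned}\mathcal E={}&(\hat\Lambda-\Lambda)(\hat G\hat\Lambda)^{-1}\hat GL+\Lambda\{(\hat G\hat\Lambda)^{-1}-(H'H)^{-1}\}\hat GL\\&+\Lambda(H'H)^{-1}(\hat GL-[H',0]).\end{aligned}$$
The difference of the inverses has norm at most $Cb\nu$. If instead $\sigma_r(\hat G\hat\Lambda)<1/b$, then $\nu\ge(c_f/23)^2/2$ for large $b$, so $\|\mathcal E\|_F=\|L_1\|_F\le C\lambda^{1/2}\nu$. In either event,
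$$\|\mathcal E\|_F^2=O_p\{T/n+\lambda\,\ell(\hat G)\}=O_p\big[\min\{R_n,(p\lambda+T)/n\}\big].\tag{A.7}$$

The matrix $\mathcal E$ is independent of the half on which it is applied. Conditionally on it, $E\|\mathcal Ew_t\|^2=\|\mathcal E\|_F^2$, which proves the pointwise and average bounds. For $a\ge2$, Minkowski's inequality applied to the rows of $\mathcal E$ gives
$$\Big\|\max_t\|\mathcal Ew_t\|\Big\|_{L^a}\le n^{1/a}\|\mathcal E\|_F\sup_{t,\,\|h\|=1}\|h'w_t\|_{L^a}.$$
Take $a=2\gamma$. In the sub-exponential case, where the supremum is $O(a)$, take $a=\log n$. This proves (i).

Part (ii) follows from (A.7), Lemma 4, and (A.1) applied to $\hat\Lambda=L_1H+(\hat\Lambda-\Lambda)$. In this case $\nu=o_p(1)$, so $\hat P\ne0$ with high probability. Part (iii) follows because $W$ was used only through Lemma 3.

For the corollary, $T\asymp p$, and the choice $k=K$ gives $R_n=O(1+p/n)$. When $p\lambda\le n$, this is $O(1)=o(\lambda)$, so (ii) applies. The squared error is therefore $O_p\{p/n+\min(1,p\lambda/n)\}$. If $p^{\delta_1}=O(n)$, this has the order of $R_n^*$, and Theorem 2 gives optimality. ∎

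### A.3 Proof of Theorem 2

We use the following form of Assouad's argument. Consider laws indexed by sign vectors $\zeta$, such that changing one sign produces Kullback–Leibler divergence at most 6. Put $c_*=e^{-6}/8$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Theorem 2.2) says that the two errors of any test sum to at least $e^{-\mathrm{KL}}/2$. Under a uniform prior, each estimated sign is thus wrong with probability at least $2c_*$. Since a weighted fraction lies in $[0,1]$, any nonnegative weights $\pi_j$ summing to one satisfy
$$\Pr\Big(\sum_j\pi_j1\{\hat\zeta_j\ne\zeta_j\}\ge c_*\Big)\ge c_*.\tag{A.8}$$

Let $D=\operatorname{diag}(d_1,\dots,d_v)$. Let $\Theta$ be the covariance matrix of $(f_{11},\dots,f_{1n})$. The AR(1) spectral density gives $\Theta\succeq I/3$.

*Perturbing the factor loading.* Put $a^2=\min(1/n,\lambda/\sum_jd_j^2)$ and consider
$$y_s=\begin{pmatrix}\lambda^{1/2}f_s\\D\varepsilon_s+aD\zeta f_{1s}\end{pmatrix},\qquad\zeta\in\{-1,1\}^v.$$
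Here $\lambda I\preceq L_1'L_1\preceq2\lambda I$ and $\tau_v\le\sqrt2$, so these models belong to $\mathcal G(\lambda,d)$. The factors are observed, and their law does not depend on $\zeta$. With probability at least $1/4$, they satisfy $|f_{1t}|\ge1/2$ and $\sum_sf_{1s}^2\le3n$.

Given such factors, neighboring laws have divergence $2a^2\sum_sf_{1s}^2\le6$. Coordinate $r+j$ of $\chi_t$ is $ad_j\zeta_jf_{1t}$. Estimate $\zeta_j$ by the sign of $\tilde\chi_{r+j,t}f_{1t}$, and apply (A.8) with $\pi_j\propto d_j^2$. With probability at least $c_*/4$,
$$\|\tilde\chi_t-\chi_t\|^2\ge\frac{c_*}4\min\Big(\lambda,\frac1n\sum_jd_j^2\Big).\tag{A.9}$$

*Perturbing the noise loading.* Fix $1\le k\le\min(v,n)$. With $e_1$ the first coordinate vector, consider
$$y_s=\begin{pmatrix}\lambda^{1/2}f_s+e_1\theta'\varepsilon_s\\D\varepsilon_s\end{pmatrix},$$
where $\theta$ is supported on its first $k$ coordinates. If $\|D^{-1}\theta\|\le1$, then $D^2\preceq L_2'L_2\preceq2D^2$ and $\tau_v\le\sqrt2$, so the model belongs to $\mathcal G(\lambda,d)$.

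Give those coordinates the prior $N(0,a^2I_k)$, where now $a^2=\min\{\lambda/n,\,d_k^2/(20k)\}$. By Markov's inequality, the constraint fails with prior probability at most $0.05$.

The noise is observed. Let $Z$ be the $n\times k$ matrix of its first $k$ coordinates. The posterior is Gaussian with covariance
$$(a^{-2}I+\lambda^{-1}Z'\Theta^{-1}Z)^{-1},$$
which is at least $a^2I/28$ when $\|Z\|\le3\sqrt n$. The latter event fails with probability at most $e^{-n/2}$. By the Paley–Zygmund inequality, row $t$ of $Z$ has squared norm at least $k/4$ with probability at least $3/16$.

Thus, with probability at least $0.18$, the posterior of $\chi_{1t}=y_{1t}-\theta'\varepsilon_t$ is normal with variance at least $ka^2/112$. A normal variable lies more than a tenth of a standard deviation from any given point with probability at least $0.92$. Subtracting the excluded prior mass, we find a model in $\mathcal G(\lambda,d)$ for which, with probability at least $0.1$,
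$$\|\tilde\chi_t-\chi_t\|^2\ge c\min(k\lambda/n,\,d_k^2).\tag{A.10}$$

*Combining the bounds.* Let $\bar k$ be the largest $k\le v$ with $k\lambda/n\le d_k^2$, or zero if there is none. If $\bar k\ge n$, then (A.10) at $k=n$ gives $c\lambda$. Otherwise, (A.10) at $\bar k$ and at $\bar k+1$ gives $c\bar k\lambda/n$ and $cd_{\bar k+1}^2$, respectively. When either index falls outside $[1,v]$, the corresponding quantity is zero. Together with (A.9), these bounds prove the theorem. ∎

### A.4 Proof of Theorem 3

The conditions imply $\rho=o(\lambda\wedge\mu)$ and $R_n=o(\lambda)$, so Theorem 1(ii) applies. Note that
$$\omega_n\asymp\{p/(n\mu)\}^{1/2}+\mu^{-1}\min\{1,(p\lambda/n)^{1/2}\}.$$
Write $\Sigma_e=L_2L_2'=A_{21}D_K^2A_{21}'+\Sigma_0$, where $D_K=\operatorname{diag}(d_1,\dots,d_K)$, $\Sigma_0A_{21}=0$ and $\|\Sigma_0\|=O(1)$.

*The initial estimator.* Put $V=V_{r+K}$. Since $\sigma_{\min}^2([A_1,A_{21}])\ge\tau_K^{-2}/2$, (A.2) gives $\lambda_{r+K}(W_0)\ge c(\lambda\wedge\mu)$. For unit $x$ orthogonal to $[A_1,A_{21}]$,
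$$\lambda_{r+K}(W_0)\|V'x\|^2\le x'W_0x\le2(d_{K+1}^2+\rho)=o(\lambda\wedge\mu).$$
Hence $\operatorname{dist}(V,[A_1,A_{21}])=o(1)$, and
$$\|x\|=O(\|A_1'x\|+\|A_{21}'x\|)\quad\text{uniformly over }x\in\mathcal M(V).\tag{A.11}$$

Normalize $X$ by $X'\Sigma X=I$, which does not change the estimator. Then $X=V(V'\Sigma V)^{-1/2}O$ with $O'O=I$. The matrix $V$ has a fixed number of columns and is independent of $I_4$. Lemma 1 therefore gives
$$\|(\hat\Sigma-\Sigma)X\|=O_p\{(p/n)^{1/2}\},\qquad\|(\hat\Lambda-\Lambda)'X\|=O_p(n^{-1/2}).$$
Since $\hat\Lambda'X=0$, Lemma 4 shows that $\|L_1'X\|=O_p(n^{-1/2})$. Also $\|A_{21}'X\|\le1/d_K$. By (A.11), $\|X\|=O_p\{(n\lambda)^{-1/2}+\mu^{-1/2}\}$.

The identity $X'\Sigma X=I$ now shows that $Y=D_KA_{21}'X$ satisfies $Y'Y=I+o_p(1)$. Moreover,
$$\hat\Sigma X=A_{21}D_KY+O_p\{(p/n)^{1/2}+\mu^{-1/2}\}.$$
By (A.1), $\operatorname{dist}(\hat A^{(0)},A_{21})=O_p[\{p/(n\mu)\}^{1/2}+\mu^{-1}]$. This proves (i) for $n\le p^{2-\delta_1}$.

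*The refinement.* Let $n>p^{2-\delta_1}$, so that $\mu\omega_n\asymp\{(\lambda+\mu)p/n\}^{1/2}$. Since $\hat P\hat\Lambda=\hat\Lambda$,
$$(I-\hat P)L_1H=(I-\hat P)(\Lambda-\hat\Lambda)=O_p\{(p/n)^{1/2}\}$$
by (A.6). By (A.7), $\|\hat PL_2\|^2=O_p(p\lambda/n)$. Lemma 1 applied to $\hat G(\hat\Sigma-\Sigma)\hat G'$ gives $\|\hat P(\hat\Sigma-\Sigma)\hat P'\|=O_p(\lambda n^{-1/2})$. As $\lambda=O(p)$ and $p\lambda=O(n)$, these bounds yield
$$\|\hat\Sigma_\chi-L_1L_1'\|=O_p\{(p\lambda/n)^{1/2}\}.\tag{A.12}$$

Suppose $n\le p^2$. The matrix $\hat\Sigma^{(j)}$ is independent of $\hat A^{(j-1)}$, and $T\|\Sigma\|=O\{p(\lambda+\mu)\}$. Lemma 1 and (A.12) give
$$(\hat\Sigma^{(j)}-\hat\Sigma_\chi)\hat A^{(j-1)}=\Sigma_e\hat A^{(j-1)}+O_p(\mu\omega_n).$$
Put $x_j=\operatorname{dist}(\hat A^{(j)},A_{21})$. We have $x_0=o_p(1)$ and $\|\Sigma_0\hat A^{(j-1)}\|\le d_{K+1}^2x_{j-1}$. By (A.1) and induction, $x_j=O_p(x_{j-1}/\mu+\omega_n)$. Since $\mu^{-J}\le1/p\le n^{-1/2}\le\omega_n$, it follows that $x_J=O_p(\omega_n)$.

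Suppose $n>p^2$, and put $\mathcal D=\hat\Sigma-\hat\Sigma_\chi-\Sigma_e$. Lemma 1 and (A.12) give $\|\mathcal D\|=O_p(1)$ and $\|\mathcal DA_{21}\|=O_p(\mu\omega_n)$. The $\sin\theta$ theorem of Davis and Kahan (1970) gives
$$\operatorname{dist}(\hat A_{21},A_{21})\le\frac{\|\mathcal DA_{21}\|}{d_K^2-d_{K+1}^2-\|\mathcal D\|}=O_p(\omega_n).$$
Taking complements preserves $\operatorname{dist}$, so (i) is proved.

*The lower bound.* Put $q=p-r-K$. Give each of $r-1$ factors its own coordinate, with loading $\lambda^{1/2}$. Do the same for $K-1$ noise components, with loading $\mu^{1/2}$. Denote the remaining noise by $(\varepsilon_{0s},\varepsilon_s^\circ)\in\mathbb R\times\mathbb R^q$. On the remaining $q+2$ coordinates, observe
$$\begin{pmatrix}\lambda^{1/2}f_{1s}+\mu^{1/2}\varepsilon_{0s}+a_2\zeta'\varepsilon_s^\circ\\\mu^{1/2}\varepsilon_{0s}\\\varepsilon_s^\circ+a_1\zeta\varepsilon_{0s}\end{pmatrix},\qquad\zeta\in\{-1,1\}^q.$$
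We use two families:
$$(a_1^2,a_2^2)=(1/n,\,0)\qquad\text{and}\qquad(a_1^2,a_2^2)=\big(0,\,\min\{\lambda/n,1/q\}\big).$$

In both, $qa_1^2=o(\mu)$ and $qa_2^2\le1$. For large $n$, the Gram matrix of the noise loadings on this block lies between $1/2$ and $4$ times $\operatorname{diag}(\mu,I_q)$. The vector $(1,-1,-a_2\zeta')'$ is orthogonal to those loadings, so $\tau_v\le\sqrt3$. The models therefore belong to $\mathcal G(\lambda,d)$. Neighboring laws have divergence $2na_1^2=2$ in the first family and $2a_2^2\operatorname{tr}(\Theta^{-1})/\lambda\le6$ in the second.

Let $u$ be the leading eigenvector of this block of $\Sigma_e$. Its eigenvalue is simple and at most $4\mu$. The space $\mathcal M(A_{21})$ is spanned by $u$ and the $K-1$ separate noise coordinates. The block of noise loadings is within $o(\mu^{1/2})$ of the matrix whose only nonzero column is $\mu^{1/2}(1,1,0,\dots,0)'$. Thus $u_1\to2^{-1/2}$, after a choice of sign.

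When all signs are positive, $\Sigma_e$ has nonnegative entries, so $u$ is nonnegative. By symmetry its last $q$ entries have a common value $h$. The eigenvector equation gives
$$4\mu h\ge(a_1\mu^{1/2}+a_2)u_1.$$
Changing a sign reflects the corresponding coordinate. For general $\zeta$, one column of $A_{21}A_{21}'$ therefore contains the subvector $u_1h\zeta$.

Estimate $\zeta$ by the signs of the same entries of the projection onto $\mathcal M(\tilde B)^\perp$. By (A.8) with equal weights, with probability at least $c_*$,
$$\operatorname{dist}(\tilde B,B_2^*)\ge u_1h(c_*q)^{1/2}\ge c\,q^{1/2}(a_1\mu^{-1/2}+a_2\mu^{-1}).$$
The two families give the two terms of $\omega_n$. ∎
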